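# The Number of Fibers Needed to Match and to Beat the Higher-Order SVD Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drineas and Mahoney approximate a $d$-mode tensor $\mathcal A$ by projecting it, along each mode, onto the span of a few of its fibers. They bound the error by $\sum_i\tau_i$ plus an additive term, where $\tau_i$ is the error of the best rank-$k_i$ approximation to the $i$-th unfolding. Later column selection results give squared error $(1+\epsilon)\sum_i\tau_i^2$. The limits of bounds of this type are determined here, for fiber counts that do not depend on the dimensions of $\mathcal A$.

First, it is shown that $\sqrt{k_1\cdots k_d}+3k_i+1$ randomly chosen fibers in each mode $i$ give
$$\mathbf E\,\|\mathcal A-\tilde{\mathcal A}\|_F^2\le\sum_{i=1}^d\tau_i^2 ,$$
which is the error bound of the truncated higher-order SVD, with no loss. In the worst case, $\sqrt{k_1\cdots k_d}$ fibers are necessary in every mode whose rank is less than the product of the other ranks.

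Second, for fixed $d\ge3$, a common rank $k\to\infty$, and $xk^{d-1}$ fibers per mode, the best possible constant in front of $\sum_i\tau_i^2$ is found exactly. It is $1-x$ for $x\le(5-\sqrt{17})/4$, and it is $\frac12+1/(6x+4\sqrt{2x^2+x})$ for larger $x$. All valid bounds of the form $\sum_iw_i\tau_i^2$ are characterized in the same limit. The lower bounds apply to every choice of fibers, and independent volume sampling attains them. For every $x>0$, the limiting constant for fibers is strictly smaller than the one for an equal number of top singular vectors.

## 1 Introduction

We begin in Section 1.1 with notation and with the bounds that we wish to improve. Section 1.2 describes three facts about the columns of a matrix on which our proofs rest. Our results for tensors are stated in Section 1.3, and Section 1.4 gives the plan of the paper.

### 1.1 Review of Tensor Approximation by Fibers

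Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ with $d\ge2$, and let $k_1,\dots,k_d\ge1$ be target ranks. We use the following definitions.

- A *mode-$i$ fiber* is a vector obtained by fixing all indices except the $i$-th. These vectors are the columns of the *unfolding* $A_{[i]}$. The tensor $\mathcal A\times_iB$ is obtained by multiplying every mode-$i$ fiber by the matrix $B$.
- With $M_k$ denoting a best rank-$k$ approximation to a matrix $M$, let
$$\tau_i=\left\|A_{[i]}-(A_{[i]})_{k_i}\right\|_F,\qquad K_i=\prod_{l\ne i}k_l .$$
- A *fiber approximation of size $(c_1,\dots,c_d)$* is a tensor
$$\tilde{\mathcal A}=\mathcal A\times_1C_1C_1^+\times_2\cdots\times_dC_dC_d^+, \tag{1}$$
where $C_i$ consists of at most $c_i$ mode-$i$ fibers. This is the closest tensor to $\mathcal A$ with factor matrices $C_1,\dots,C_d$, so lower bounds for (1) hold for every choice of core tensor.
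- The *truncated higher-order SVD* (HOSVD) projects instead onto the top left singular vectors of each $A_{[i]}$. With $k_i$ vectors in mode $i$, its squared error is at most $\sum_i\tau_i^2$ [3].

We write $a_+=\max(a,0)$, and $M_S$ denotes the columns of $M$ indexed by a set $S$.

Drineas and Mahoney [7] introduced the approximation (1) and stated the bound
$$\|\mathcal A-\tilde{\mathcal A}\|_F\le\sum_{i=1}^d\tau_i+d\epsilon\|\mathcal A\|_F \tag{2}$$
for fibers sampled according to their squared lengths. They interpret the last term as the price of using fibers in place of singular vectors. They also observe that, for matrices, the first term is too large by a factor of 2. We ask how many fibers make the price vanish, and whether the factor of 2 can be recovered for tensors of every order.

### 1.2 Column Selection for Matrices

*Volume sampling* [5] picks a set $S$ of $c$ columns of $M$ with probability proportional to $\det(M_S^TM_S)$. Guruswami and Sinop [9] proved that, for $c\ge k$, the expected squared error is at most $\frac{c+1}{c+1-k}\|M-M_k\|_F^2$. Applying this to each unfolding and adding the squared errors gives
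$$\mathbf E\,\|\mathcal A-\tilde{\mathcal A}\|_F^2\le\sum_{i=1}^d\Big(1+\frac{k_i}{c_i+1-k_i}\Big)\tau_i^2 . \tag{3}$$
To our knowledge, this is the best earlier dimension-free bound of this form. For a single large matrix, no choice of $c$ columns can guarantee a factor below $1+k/c$ [6, 9]. An analysis that adds the errors of separate unfoldings therefore cannot bring the coefficients in (3) down to 1.

Our analysis treats the modes jointly. It uses three matrix results, which are proved in Section 2.

- Lemma 1 describes the expected projection under volume sampling along each singular direction.
- Lemma 2 gives a matrix with $K$ columns, of which $\sqrt{kK}$ are needed to match its best rank-$k$ error.
- Lemma 3 shows that no subset of the columns of a Gaussian matrix of polynomial width has a much larger effective dimension than a typical subset of the same size.

### 1.3 Summary of the Main Results

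All of our upper bounds for fibers are attained by the following algorithm. It is the algorithm of [7] with volume sampling as the selection rule, and it does not need to know the target ranks.

```
VolumeFibers Algorithm
Data   : a d-mode tensor A and positive integers c_1, ..., c_d.
Result : matrices C_1, ..., C_d of fibers, which define (1).

for i = 1, ..., d, independently, do
    if rank(A_[i]) <= c_i then
        let C_i be columns of A_[i] forming a basis of its column space;
    else
        let C_i be c_i columns of A_[i] chosen by volume sampling;
end
```
Algorithm 1: The VolumeFibers Algorithm.

Volume sampling takes polynomially many arithmetic operations [9]. Our first theorem is a family of error bounds for the algorithm.

**Theorem 1** *Let $w_i>0$ and $\psi_i>0$ satisfy $(w_i-\psi_i)+(w_j-\psi_j)\ge1$ for all $i\ne j$. Suppose that, for every $i$,*
$$c_i\ge k_i+1+\frac{k_i+K_i\big(\sqrt{1+\psi_i}-\sqrt{w_i}\big)_+^2}{\psi_i}. \tag{4}$$
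*Then, for every tensor $\mathcal A$, the* VolumeFibers *algorithm satisfies $\mathbf E\,\|\mathcal A-\tilde{\mathcal A}\|_F^2\le\sum_iw_i\tau_i^2$.*

The second theorem locates, to within $3k_i+1$ fibers, the point at which the additive term in (2) can be deleted.

**Theorem 2** *Let $d\ge2$.*

- *If $c_i\ge\sqrt{k_1\cdots k_d}+3k_i+1$ for all $i$, then for every tensor the* VolumeFibers *algorithm satisfies $\mathbf E\,\|\mathcal A-\tilde{\mathcal A}\|_F^2\le\sum_i\tau_i^2$.*
- *If $k_i<K_i$ and $1\le c_i<\sqrt{k_1\cdots k_d}$ for some $i$, then there is a tensor for which every fiber approximation with at most $c_i$ fibers in mode $i$, and any number in the other modes, has $\|\mathcal A-\tilde{\mathcal A}\|_F>\sum_l\tau_l$.*

For equal ranks the threshold is thus $k^{d/2}+O(k)$. Going below the HOSVD bound by a constant factor takes on the order of $k^{d-1}$ fibers. Our main result shows that, on this scale, Theorem 1 is asymptotically exact. For $w,x>0$ with $w+x\ge1$, define
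$$\Psi(w,x)=\left(\frac{(1-w)_+}{\sqrt{wx}+\sqrt{w+x-1}}\right)^2 .$$

**Theorem 3** *Fix $d\ge3$ and positive numbers $x_i,w_i$. Let all target ranks equal $k$, and let $c_i=\lfloor x_ik^{d-1}\rfloor$. Consider the conditions*
$$w_i+x_i\ge1\ \text{ for all } i,\qquad w_i+w_j\ge1+\Psi(w_i,x_i)+\Psi(w_j,x_j)\ \text{ for all } i\ne j. \tag{5}$$

- *If (5) holds, then for every $\epsilon>0$, all sufficiently large $k$, and all tensors of any dimensions, the* VolumeFibers *algorithm satisfies $\mathbf E\,\|\mathcal A-\tilde{\mathcal A}\|_F^2\le\sum_i(w_i+\epsilon)\tau_i^2$.*
- *If (5) fails, then for some $\epsilon>0$ and all sufficiently large $k$ there is a tensor for which every fiber approximation of size $(c_1,\dots,c_d)$ has $\|\mathcal A-\tilde{\mathcal A}\|_F^2>\sum_i(w_i+\epsilon)\tau_i^2$.*

The last theorem specializes this to equal weights and compares fibers with two other choices of subspaces.

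**Theorem 4** *Fix $d\ge3$ and $x>0$. Let all target ranks equal $k$, and let $c=\lfloor xk^{d-1}\rfloor$. As $k\to\infty$, the supremum of the ratio of the squared error to $\sum_i\tau_i^2$, over all $d$-mode tensors with $\sum_i\tau_i^2>0$, converges to the following values.*

- *For the best approximation whose unfoldings all have rank at most $c$, the limit is $\max(1-x,\frac12)$.*
- *For the best fiber approximation of size $(c,\dots,c)$, and also for the expected squared error of* VolumeFibers*, the limit is*
$$\rho(x)=\begin{cases}1-x,& x\le x_0:=\dfrac{5-\sqrt{17}}4,\\[2mm] \dfrac12+\dfrac1{6x+4\sqrt{2x^2+x}},& x>x_0.\end{cases} \tag{6}$$
- *For the HOSVD truncated to $c$ singular vectors per mode, the limit is $\frac{1+x}{1+2x}$, which is strictly larger than $\rho(x)$.*

**Remark:** At $x=1$ the three constants are $1/2$, $1/\sqrt3$ and $2/3$. For $x\le x_0\approx0.219$, fibers have the same limiting constant as the best subspaces. These comparisons concern worst-case ratios to the rank-$k$ errors $\tau_i$; on a particular tensor the HOSVD may well be more accurate than fibers.

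**Remark:** Theorem 1 also recovers the factor of 2 in (2), for all orders and ranks. If $c_i\ge k_i+1+(k_i+K_i)/\epsilon$ for all $i$, then
$$\mathbf E\,\|\mathcal A-\tilde{\mathcal A}\|_F\le\Big(\frac12+\epsilon\Big)\sum_{i=1}^d\tau_i . \tag{7}$$
No fiber count independent of the dimensions gives a constant below $\frac12$. Both claims are proved in Section 3.6.

### 1.4 Outline of the Paper

Section 2 contains the three matrix lemmas. Section 3 proves Theorems 1–4 and discusses them. Section 4 specializes the analysis to matrices and relates it to earlier decompositions. Section 5 concludes.

## 2 Subsets of the Columns of a Matrix

The first lemma of this section is used for the upper bounds, and the other two are used for the lower bounds. Standard facts from matrix analysis and on concentration of measure may be found in [10] and [11].

### 2.1 Choosing the Columns by Volume

**Lemma 1** *Let $MM^T=U\,\mathrm{diag}(\lambda)\,U^T$ with $U$ square and orthogonal, and let $1\le c<\mathrm{rank}(M)$. Let $\Pi$ be the projection onto $c$ volume-sampled columns of $M$. Then $\mathbf E[I-\Pi]=U\,\mathrm{diag}(q)\,U^T$ for some $q_j\in[0,1]$, and there is a $\mu>0$ such that*
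$$q_j\le\frac{\mu}{\lambda_j+\mu}\ \text{ for all } j,\qquad \sum_j\frac{\lambda_j}{\lambda_j+\mu}\ge c-1. \tag{8}$$

*Proof:* Let $e_s$ be the $s$-th elementary symmetric polynomial, with $e_{-1}=0$, and let $\lambda_{-j}$ be $\lambda$ without its $j$-th entry. For any vector $z$,
$$\det\big([M_S\ z]^T[M_S\ z]\big)=\det(M_S^TM_S)\;z^T(I-M_SM_S^+)z .$$
Sum this over all $S$ of size $c$. By the Cauchy–Binet formula, the left side sums to the increase in $e_{c+1}$ of the eigenvalues when $zz^T$ is added to $MM^T$. Expanding principal minors in the basis $U$ shows that this increase is $\sum_j(U^Tz)_j^2\,e_c(\lambda_{-j})$. Since $\sum_S\det(M_S^TM_S)=e_c(\lambda)$, the first claim holds with $q_j=e_c(\lambda_{-j})/e_c(\lambda)$.

Let $\mu=e_c(\lambda)/e_{c-1}(\lambda)$. Fix $j$ and write $f_s=e_s(\lambda_{-j})$, so that
$$\mu=\frac{f_c+\lambda_jf_{c-1}}{f_{c-1}+\lambda_jf_{c-2}} .$$
Newton's inequalities give $f_{c-2}f_c\le f_{c-1}^2$. Cross-multiplying, we obtain $f_c\le\mu f_{c-1}$ and $\mu f_{c-2}\le f_{c-1}$. Hence
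$$q_j=\frac{f_c}{f_c+\lambda_jf_{c-1}}\le\frac\mu{\mu+\lambda_j},\qquad \frac{\lambda_je_{c-2}(\lambda_{-j})}{e_{c-1}(\lambda)}=\frac{\lambda_jf_{c-2}}{f_{c-1}+\lambda_jf_{c-2}}\le\frac{\lambda_j}{\mu+\lambda_j}.$$
The left side of the second inequality sums over $j$ to $c-1$. ◇

**Remark:** The formula for $q_j$ is known; it follows from Lemma 3.3 of Rodomanov and Kropotov [14]. Dereziński, Khanna and Mahoney [4] also use Newton's inequalities to relate volume sampling to the quantities $\lambda_j/(\lambda_j+\mu)$.

### 2.2 A Matrix Without a Good Small Set of Columns

**Lemma 2** *Let $1\le k<K$ and $s>0$. There is a matrix $M$ with $K$ columns and $\|M-M_k\|_F^2=K-k$ such that, for $1\le c<K$ and every $S$ with $|S|\le c$,*
$$\|M-M_SM_S^+M\|_F^2\ge(K-c)\Big(1+\frac k{c+K/s}\Big). \tag{9}$$

*Proof:* By the Schur–Horn theorem, there is a $K\times K$ orthogonal projection of rank $k$ with constant diagonal $k/K$. Write it as $V^TV$, where $V$ is $k\times K$ and $VV^T=I$. Choose $M$ with $M^TM=I+sV^TV$. Then $\|M-M_k\|_F^2=K-k$.

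We may assume that $|S|=c$. Let $T$ be the complement of $S$, and let $W=V_SV_S^T$. The left side of (9) is the trace of the Schur complement of the $S\times S$ block of $M^TM$. This Schur complement is $I+V_T^T(s^{-1}I+W)^{-1}V_T$, and its trace is
$$K-c+\mathrm{tr}\big[(s^{-1}I+W)^{-1}(I-W)\big].$$
The $k$ eigenvalues of $W$ have mean $c/K$, and $u\mapsto(1-u)/(s^{-1}+u)$ is convex for $u\ge 0$. Jensen's inequality gives (9). ◇

**Remark:** This is essentially the example of Deshpande and Vempala [6], as analyzed in [9]. Their block matrix is replaced by $V^TV$ so that $k$ need not divide $K$.

### 2.3 All Sets of Columns of a Gaussian Matrix

For $y>0$, define the *effective dimension* of a matrix $B$ to be
$$F_y(B)=\mathrm{tr}\big[yBB^T(I+yBB^T)^{-1}\big].$$
For $x\ge0$, let $\beta_y(x)$ be the solution $b\in[0,1)$ of
$$b+\frac b{y(1-b)}=x. \tag{10}$$
The left side is increasing and convex in $b$, so $\beta_y$ is increasing and concave.

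**Lemma 3** *Let $G$ be a $k\times n$ matrix, $n\ge2$, with independent $N(0,1/k)$ entries. With probability at least $1-1/(n-1)$, every $S\subseteq\{1,\dots,n\}$ satisfies*
$$F_y(G_S)\le k\,\beta_y(|S|/k)+1+2\sqrt{y|S|\log n}. \tag{11}$$

*Proof:* Fix $S$ with $|S|=m\ge1$. Let $R=(I+yG_SG_S^T)^{-1}$, and let $R_j$ be the same matrix with the column $g_j$ left out. Put $\phi(u)=yu/(1+yu)$. By the Sherman–Morrison formula,
$$F_y(G_S)=k-\mathrm{tr}\,R=\sum_{j\in S}y\,g_j^TRg_j=\sum_{j\in S}\phi(g_j^TR_jg_j).$$
Let $b=(\mathbf EF_y(G_S)-1)/k<1$. The matrix $R_j-R$ has rank at most one and lies between $0$ and $I$. Since $g_j$ is independent of $R_j$,
$$\mathbf E\,g_j^TR_jg_j=\frac{\mathbf E\,\mathrm{tr}\,R_j}k\le\frac{\mathbf E\,\mathrm{tr}\,R+1}k=1-b .$$
As $\phi$ is increasing and concave, it follows that $b\le(m/k)\,\phi(1-b)$. If $b>0$, this says that the left side of (10) is at most $m/k$. Thus in all cases $b\le\beta_y(m/k)$, that is,
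$$\mathbf EF_y(G_S)\le k\beta_y(m/k)+1.$$

Next, $F_y(B)$ is the sum of $\phi(\sigma^2)$ over at most $k$ singular values $\sigma$ of $B$, and $\sigma\mapsto\phi(\sigma^2)$ is $\sqrt y$-Lipschitz. By Mirsky's inequality, $F_y$ is $\sqrt{yk}$-Lipschitz in the Frobenius norm. It is therefore a $\sqrt y$-Lipschitz function of the standard Gaussian matrix $\sqrt k\,G_S$. By Gaussian concentration, it exceeds its mean by more than $u$ with probability at most $e^{-u^2/(2y)}$.

Hence (11) fails for this $S$ with probability at most $n^{-2m}$. There are at most $n^m$ sets of size $m$, and $\sum_{m\ge1}n^{-m}=1/(n-1)$. ◇

**Remark:** Equation (10) is the Marchenko–Pastur equation [12], and leaving out one column is a standard way to derive it. What we need is a bound that holds for all subsets at once, since the fibers may be chosen with full knowledge of the tensor.

## 3 Analysis and Discussion of the Main Tensor Bounds

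Section 3.1 sets up the decomposition behind the upper bounds. Sections 3.2–3.5 prove the four theorems, and Section 3.6 contains further remarks.

### 3.1 Elaboration on the Main Results

Write $A_{[i]}A_{[i]}^T=U_i\,\mathrm{diag}(\lambda^{(i)})\,U_i^T$, with $U_i$ orthogonal and the eigenvalues in nonincreasing order. Let
$$\mathcal S=\mathcal A\times_1U_1^T\times_2\cdots\times_dU_d^T$$
be the core of the HOSVD. The rows of $S_{[i]}$ are orthogonal, and row $j$ has squared length $\lambda_j^{(i)}$.

For an entry $J=(j_1,\dots,j_d)$ of the core, let $L(J)=\{i:j_i>k_i\}$ be its set of *large* modes. Then
$$\sum_i\tau_i^2=\sum_J|L(J)|\,\mathcal S_J^2 . \tag{12}$$
An entry with two or more large modes is thus counted at least twice, although it can be lost only once.

The entries with exactly one large mode are counted once, but they have low rank. For $j>k_i$, let $h_j^{(i)}$ be the fraction of $\lambda_j^{(i)}$ contributed by entries with $L(J)=\{i\}$, with $h_j^{(i)}=0$ if $\lambda_j^{(i)}=0$. These entries lie in at most $K_i$ columns of $S_{[i]}$. After the nonzero rows of $S_{[i]}$ are normalized they are orthonormal, so every column has length at most 1. Therefore
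$$0\le h_j^{(i)}\le1,\qquad\sum_{j>k_i}h_j^{(i)}\le K_i . \tag{13}$$
The upper bounds combine the slack in (12) with the constraint (13). The main lower bound mixes the two kinds of entries, so that those with two large modes act as noise in every fiber that could reveal those with one.

### 3.2 Proof of Theorem 1

Let $\Pi_i=C_iC_i^+$. By Lemma 1, $\mathbf E[I-\Pi_i]=U_i\,\mathrm{diag}(q^{(i)})\,U_i^T$. This also holds when $\mathrm{rank}(A_{[i]})\le c_i$, and in that case $\lambda_j^{(i)}q_j^{(i)}=0$ for all $j$.

Since $\tilde{\mathcal A}$ is an orthogonal projection of $\mathcal A$, its squared error is $\|\mathcal A\|_F^2-\langle\mathcal A,\tilde{\mathcal A}\rangle$. The inner product is linear in each $\Pi_i$, and the $\Pi_i$ are independent. This gives the exact formula
$$\mathbf E\,\|\mathcal A-\tilde{\mathcal A}\|_F^2=\sum_J\mathcal S_J^2\Big(1-\prod_{i=1}^d\big(1-q_{j_i}^{(i)}\big)\Big). \tag{14}$$

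Put $\theta_i=w_i-\psi_i$. If $|L(J)|\le1$, bound the parenthesis in (14) by $\sum_iq_{j_i}^{(i)}$. If $|L(J)|\ge2$, bound it by $\sum_{i\in L(J)}\theta_i$. This is allowed because averaging $\theta_i+\theta_j\ge1$ over the pairs in $L(J)$ shows that the sum is at least $|L(J)|/2\ge1$. Collecting terms by mode, we find that (14) is at most $\sum_iE_i$, where, with the index $i$ suppressed on the right,
$$E_i=\sum_{j\le k}\lambda_jq_j+\sum_{j>k}\lambda_j\big(h_jq_j+\theta(1-h_j)\big).$$

It suffices to prove that $E_i\le w\tau^2$. If the unfolding has rank at most $c$, this follows from $\lambda_jq_j=0$ and $\max(\theta,0)\le w$. Otherwise take $\mu$ from Lemma 1, and let $a_j=\lambda_j/\mu$ and $p_j=a_j/(1+a_j)$. By (8), $\lambda_jq_j\le\mu p_j$ and $\sum_{j>k}p_j\ge c-1-k$. Using $p_j\le1$ and then $a_j\ge p_j$, we get
$$\begin{aligned}\frac{E_i-w\tau^2}\mu&\le k+\sum_{j>k}\big[h_j(p_j-wa_j)-\psi(1-h_j)a_j\big]\\&\le k+\sum_{j>k}h_j\big[(1+\psi)p_j-wa_j\big]-\psi(c-1-k).\end{aligned} \tag{15}$$

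For every $a\ge0$,
$$\frac{(1+\psi)a}{1+a}-wa\le\big(\sqrt{1+\psi}-\sqrt w\big)_+^2 .$$
Indeed, the left side is nonpositive if $w\ge1+\psi$. In general it equals $1+\psi+w-\frac{1+\psi}{1+a}-w(1+a)$, to which the arithmetic–geometric mean inequality applies. By (13), the right side of (15) is therefore at most
$$k+K\big(\sqrt{1+\psi}-\sqrt w\big)_+^2-\psi(c-1-k),$$
which is nonpositive by (4). ◇

### 3.3 Proof of Theorem 2

For the first statement, apply Theorem 1 with $w_i=1$ and $\psi_i=\min(\frac12,2\sqrt{k_i/K_i})$. Since $\sqrt{1+\psi}-1\le\psi/2$, the fraction in (4) is at most
$$\frac{k_i}{\psi_i}+\frac{K_i\psi_i}4\le\Big(2k_i+\tfrac12\sqrt{k_iK_i}\Big)+\tfrac12\sqrt{k_iK_i},$$
and $k_iK_i=k_1\cdots k_d$.

For the second statement, take $M$ from Lemma 2 with $k=k_i$ and $K=K_i$. Fold it into a tensor with $A_{[i]}=M$ and $n_l=k_l$ for $l\ne i$. Then $\tau_i^2=K-k$, and all other $\tau_l$ vanish. The error of (1) is at least the error of the projection along mode $i$ alone. With $c=c_i<\sqrt{kK}$, the right side of (9) tends, as $s\to\infty$, to
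$$K-k+\Big(\frac{kK}c-c\Big)>K-k .$$
Any sufficiently large $s$ gives the required tensor. ◇

### 3.4 Proof of Theorem 3

Write $K=k^{d-1}$. All $o(1)$ terms refer to $k\to\infty$ and are uniform over the choice of fibers.

**Two properties of $\Psi$.** Let $w<1$, $w+x\ge1$ and $\Psi=\Psi(w,x)$. By the quadratic formula, $1/\sqrt\Psi$ is a root of $(1-w)z^2-2\sqrt{wx}\,z+(1-x)$. Rearranging gives
$$\sqrt{1+\Psi}=\sqrt w+\sqrt{x\Psi}. \tag{16}$$

For $0\le b<\min(1,x)$, let $y(b)=\frac b{(1-b)(x-b)}$. We claim that, for all $w,x>0$ with $w+x\ge1$,
$$\sup_b\ y(b)\,(1-b-w)\ge\Psi(w,x). \tag{17}$$
If $w\ge1$, take $b=0$. If $w+x=1$, the expression equals $b/(1-b)$, which tends to $x/(1-x)=\Psi$ as $b\to x$.

In the remaining case take $b=1-\sqrt{w/(1+\Psi)}\in(0,1)$. By (16), $b=\sqrt{x\Psi/(1+\Psi)}$. If $x<1$, then $\Psi<(1-w)^2/(wx)<x/(1-x)$, and so $b<x$. Thus $b$ is admissible. Moreover,
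$$(1+\Psi)b-\frac{wb}{1-b}=\big(\sqrt{1+\Psi}-\sqrt w\big)^2=x\Psi ,$$
which rearranges to $y(b)(1-b-w)=\Psi$. This proves (17).

**The upper bound.** Suppose that (5) holds. Apply Theorem 1 with weights $w_i+\epsilon$, taking $\psi_i=\Psi(w_i,x_i)$ if $w_i<1$ and $\psi_i=\epsilon$ if $w_i\ge1$. The pairwise hypothesis follows from (5). By (16), the right side of (4) is $x_i'K+O(k)$ for a constant $x_i'<x_i$, with $x_i'=0$ when $w_i\ge1$. Since $d\ge3$, we have $k=o(K)$, so (4) holds for large $k$.

**Parameters for the lower bound.** Suppose that (5) fails. If $w_i+x_i<1$ for some $i$, use the tensor of Section 3.3. It has $\tau_i^2\le K$, no other nonzero $\tau_l$, and squared error at least $(1-x_i)K$ by (9), which suffices.

Otherwise the pairwise condition fails, say for modes 1 and 2. By (17) there are $b_i\in[0,\min(1,x_i))$ and $y_i=\frac{b_i}{(1-b_i)(x_i-b_i)}$, independent of $k$, such that
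$$w_1(1+y_1)+w_2(1+y_2)<1+y_1(1-b_1)+y_2(1-b_2). \tag{18}$$
If $y_i>0$, then $\beta_{y_i}(x_i)=b_i$ by (10).

**The construction.** Let $D=k^{d-2}$ and $n=K^3$. Let $G$ be a $k\times n$ matrix as in Lemma 3. Independently, let $H_1,\dots,H_D$ be $n\times n$ matrices with independent entries uniform on $\{\pm1/\sqrt n\}$. Put $\gamma=4\sqrt{(\log n)/n}$. With probability $1-o(1)$, the following hold.

- (a) $\|(k/n)GG^T-I\|_2=o(1)$.
- (b) The $nD$ columns of the matrices $H_t$, together with the $k$ normalized rows of $G$, are unit vectors whose pairwise inner products are at most $\gamma$ in absolute value. The same is true with the rows of the $H_t$ in place of their columns.
- (c) Inequality (11) holds for all $S$ and for each positive $y\in\{y_1,y_2\}$.

Here (a) follows from $\mathbf E\|(k/n)GG^T-I\|_F^2=k(k+1)/n$. In (b) there are at most $n^4$ pairs in all. Each fails with probability at most $2e^{-n\gamma^2/2}=2n^{-8}$, by Hoeffding's inequality or, for two rows of $G$, by the bound on the measure of a spherical cap. Statement (c) is Lemma 3. Fix matrices that satisfy (a)–(c).

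The tensor has size $(n+K)\times(n+K)\times k\times\cdots\times k$. We regard it as $D$ square slices $A_t$, indexed by the last $d-2$ modes. Pad $H_t$ with zeros to size $(n+K)\times(n+K)$, and let $B$ be $G^T$ padded with $K$ zero rows. Split the last $K$ coordinate vectors of $\mathbb R^{n+K}$ into $D$ groups of $k$, and let the columns of $Q_t$ be the $t$-th group. Define
$$A_t=H_t+\sqrt{y_1}\,Q_tB^T+\sqrt{y_2}\,BQ_t^T,\qquad t=1,\dots,D. \tag{19}$$

The three terms have disjoint supports, and $\|B\|_F^2=n(1+o(1))$ by (a). The third terms form a tensor whose mode-1 unfolding has rank at most $k$. Likewise, the second terms form a tensor whose mode-2 unfolding has rank at most $k$. Therefore $\tau_l=0$ for $l\ge3$, and
$$\|\mathcal A\|_F^2=nD(1+y_1+y_2+o(1)),\qquad\tau_i^2\le nD(1+y_i+o(1))\quad(i=1,2). \tag{20}$$

**What any set of fibers can span.** Let $\Pi_1$ be the projection onto any $c_1$ or fewer mode-1 fibers, and suppose that $y_1>0$. We show that
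$$\sum_t\|\Pi_1Q_t\|_F^2\le K(b_1+o(1)). \tag{21}$$

A mode-1 fiber is a column of some $A_t$. For $j\le n$, column $j$ of $A_t$ is column $j$ of $H_t$ plus $\sqrt{y_1}\,Q_tg_j$, where $g_j$ is column $j$ of $G$. Every other fiber is zero or a multiple of a column of $B$. Let $S_t$ be the set of indices $j\le n$ chosen from slice $t$, so that $\sum_t|S_t|\le c_1$. Discard zero and repeated fibers, and normalize those that are multiples of columns of $B$.

Write the resulting matrix as $\binom ZY$, where $Z$ has $n$ rows and $Y$ has $K$ rows. The columns of $Z$ are distinct vectors from the family in (b). By Gershgorin's theorem, $Z^TZ\succeq(1-\delta)I$ with $\delta=c_1\gamma=o(1)$. The matrix $YY^T$ is block diagonal with blocks $y_1G_{S_t}G_{S_t}^T$.

The left side of (21) is the trace of the lower right block of $\Pi_1$, which is
$$\mathrm{tr}\big[Y(Z^TZ+Y^TY)^{-1}Y^T\big]\le\frac{\mathrm{tr}\big[Y(I+Y^TY)^{-1}Y^T\big]}{1-\delta}=\frac1{1-\delta}\sum_tF_{y_1}(G_{S_t}).$$
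The right side of (11) is increasing and concave in $|S|$, and the mean of the $|S_t|$ is at most $x_1k$. By (c) and Jensen's inequality,
$$\sum_tF_{y_1}(G_{S_t})\le D\Big(kb_1+1+2\sqrt{y_1x_1k\log n}\Big).$$
Since $\log n=3(d-1)\log k=o(k)$, this proves (21). By symmetry, if $y_2>0$ then the mode-2 projection $\Pi_2$ satisfies (21) with $b_2$ in place of $b_1$.

**The error.** Projections along modes $3,\dots,d$ cannot increase the norm, so
$$\|\tilde{\mathcal A}\|_F^2\le\sum_t\|\Pi_1A_t\Pi_2\|_F^2.$$
We bound the contributions of the terms of (19).

By (b), $\|H_t\|_2^2\le1+n\gamma$, and hence
$$\sum_t\|\Pi_1H_t\Pi_2\|_F^2\le Dc_1(1+n\gamma)=o(nD).$$
By (a) and (21), or trivially if $y_1=0$,
$$y_1\sum_t\|\Pi_1Q_tB^T\Pi_2\|_F^2\le y_1\|B\|_2^2\sum_t\|\Pi_1Q_t\|_F^2\le nD(y_1b_1+o(1)).$$
The third terms contribute at most $nD(y_2b_2+o(1))$ in the same way.

Cross terms involving the $H_t$ are $o(nD)$ by the Cauchy–Schwarz inequality. The remaining cross term is $2\sqrt{y_1y_2}$ times
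$$\sum_t\mathrm{tr}\big[(Q_t^T\Pi_1B)(Q_t^T\Pi_2B)\big]\le\prod_{i=1}^2\Big(\sum_t\|Q_t^T\Pi_iB\|_F^2\Big)^{1/2}\le\|B\|_F^2 .$$
This is also $o(nD)$, because $D\ge k\to\infty$. Combining these bounds with (20) gives
$$\|\mathcal A-\tilde{\mathcal A}\|_F^2=\|\mathcal A\|_F^2-\|\tilde{\mathcal A}\|_F^2\ge nD\big(1+y_1(1-b_1)+y_2(1-b_2)-o(1)\big).$$
By (18) and (20), this exceeds $\sum_i(w_i+\epsilon)\tau_i^2$ for a sufficiently small fixed $\epsilon>0$ and all large $k$. ◇

### 3.5 Proof of Theorem 4

Again write $K=k^{d-1}$, and take $k$ large enough that $c>k$.

**Arbitrary subspaces.** Modify the core $\mathcal S$ as follows. Keep the entries with no large mode, and delete those with two or more. For each $i$, the entries with $L(J)=\{i\}$ form a submatrix of $S_{[i]}$ with at most $K$ columns. Replace it by its best rank-$(c-k)$ approximation, which loses at most a fraction $(1-(c-k)/K)_+$ of its squared norm.

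Every unfolding of the result has rank at most $k+(c-k)=c$. By (12), the ratio is at most $\max(1-(c-k)/K,\frac12)$.

Conversely, the $n\times n$ identity, viewed as an $n\times n\times1\times\cdots\times1$ tensor, has ratio $(n-c)/(2(n-k))$, which tends to $\frac12$ as $n\to\infty$. The $K\times k\times\cdots\times k$ tensor with $A_{[1]}=I$ has ratio at least $(K-c)/(K-k)$.

**Fibers.** By Theorem 3, the limit is the least $w\ge1-x$ for which $w-\Psi(w,x)\ge\frac12$. The left side is continuous and strictly increasing in $w$. For $x<1$, its value at $w=1-x$ is $1-x-x/(1-x)$. This is at least $\frac12$ exactly when $2x^2-5x+1\ge0$, that is, when $x\le x_0$.

For $x>x_0$, the least $w$ lies in $(\frac12,1)$ and satisfies $w=\frac12+\Psi$. Equation (16) then reads
$$\sqrt{x\Psi}=\sqrt{1+\Psi}-\sqrt{\tfrac12+\Psi}.$$
Squaring twice gives $\Psi^{-2}-12x\Psi^{-1}+4x^2-16x=0$, so $\Psi^{-1}=6x\pm4\sqrt{2x^2+x}$. The displayed equation also gives $x\Psi\le(1-1/\sqrt2)^2<\frac16$, which forces the plus sign. This proves (6).

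**Singular vectors.** The truncated HOSVD loses exactly those core entries that have some index greater than $c$. Let
$$\alpha=\frac{K+c-k}{K+2(c-k)}\ge\frac12.$$
For each entry, charge mode $i$ the weight $1-\alpha$ if $k<j_i\le c$, and the weight $\alpha$ if $j_i>c$. Add a further $1-\alpha$ if $j_i>c$ and $i$ is the only large mode. Every lost entry then receives total weight at least 1.

Let $m_i=\sum_{k<j\le c}\lambda_j^{(i)}$. By (13) and the ordering of the eigenvalues, $\sum_{j>c}h_j^{(i)}\lambda_j^{(i)}\le Km_i/(c-k)$. The total charge to mode $i$ is thus at most
$$(1-\alpha)\Big(1+\frac K{c-k}\Big)m_i+\alpha(\tau_i^2-m_i)=\alpha\tau_i^2 ,$$
and $\alpha\to(1+x)/(1+2x)$.

For a matching example, let $D=k^{d-2}$ and $\eta=1+1/k$. Take an orthonormal family $\{u_a\}\cup\{v_{s,t}\}$ in mode 1 and an orthonormal family $\{u_s'\}\cup\{v_{a,t}'\}$ in mode 2, where $a\le c$, $s\le k$ and $t\le D$. Let the other modes have dimension $k$, and define the slices
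$$A_t=\sum_{s=1}^kv_{s,t}(u_s')^T+\sqrt{\eta/D}\,\sum_{a=1}^cu_a(v_{a,t}')^T .$$
Then $\tau_1^2\le K+\eta c$, $\tau_2^2\le\eta c$, and the other $\tau_l$ vanish.

The matrix $A_{[1]}A_{[1]}^T$ has eigenvalue $\eta$ on the $u_a$ and eigenvalue 1 on the $v_{s,t}$. Truncation in mode 1 therefore removes the first sum. The mode-2 unfolding of what remains has $cD$ equal nonzero singular values, so any rank-$c$ projection retains squared norm at most $\eta c/D$. The ratio is thus at least
$$\frac{K+\eta c(1-1/D)}{K+2\eta c}\longrightarrow\frac{1+x}{1+2x}.$$

Finally, $\frac{1+x}{1+2x}=\frac12+\frac1{2+4x}$ exceeds $1-x$ for all $x>0$. For $x>x_0>\frac15$ we have $4\sqrt{2x^2+x}>2$, so it also exceeds the second expression in (6). ◇

### 3.6 Remarks on the Main Results

**Remark:** To prove (7), number the modes so that $\tau_1$ is largest. Apply Theorem 1 with all $\psi_i=\epsilon$, with $w_1=\epsilon$, and with $w_i=1+\epsilon$ for $i>1$. Condition (4) holds because $\sqrt{1+\epsilon}-\sqrt\epsilon\le1$. Since
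$$\sum_{i>1}\tau_i^2\le\tau_1\sum_{i>1}\tau_i\le\frac14\Big(\sum_i\tau_i\Big)^2,$$
the expected squared error is at most $(\frac14+\epsilon)(\sum_i\tau_i)^2$, and (7) follows from Jensen's inequality. The large identity matrices of Section 3.5 show that $\frac12$ cannot be lowered.

**Remark:** The exponential dependence on $d$ is not an effect of letting $k$ grow. For any $k\ge2$ and $d\ge3$, inequality (9) and the tensor of Section 3.3 show that a squared error of $w\sum_i\tau_i^2$ with $w<1$ requires at least $(1-w)k^{d-1}$ fibers per mode in the worst case.

**Remark:** The last example of Section 3.5 uses only the choice of singular vectors in mode 1. Its lower bound therefore also holds for the sequentially truncated HOSVD with any fixed order of the modes.

## 4 Restricting the Main Tensor Bounds to Matrices

Section 4.1 gives the two-mode form of Theorem 1, and Section 4.2 compares our results with related decompositions.

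### 4.1 Choosing Columns and Rows Independently

For a matrix, the SVD supplies a diagonal core. With $k_1=k_2=k$, no nonzero entry has exactly one large mode, so every $h_j$ in (15) vanishes. Take $w_i=(1+\epsilon)/2$ and $\psi_i=\epsilon/2$ there. It follows that if VolumeFibers is run with $c_1,c_2\ge k+1+2k/\epsilon$, then its columns $C$ and rows $R$ satisfy
$$\mathbf E\,\|A-CC^+AR^+R\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2 . \tag{22}$$
This removes both the factor of 2 and the additive term from the matrix bound in Theorem 4 of [7].

Relative-error CUR decompositions with $O(k/\epsilon)$ columns and rows are already known from Boutsidis and Woodruff [1], whose middle factor also has rank $k$. We record (22) to show how the tensor case differs. For $d=2$ the scales $k$, $k^{d/2}$ and $k^{d-1}$ coincide, whereas for $d\ge3$ they are distinct.

### 4.2 Connections with Other Low-Rank Tensor Decompositions

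Saibaba [15] constructed decompositions of the form (1) from interpolatory matrix factorizations. Cortinovis and Kressner [2] used derandomized volume sampling, with exactly $k_i$ fibers in mode $i$, to obtain a dimension-free bound. Minster, Saibaba and Kilmer [13] proved a bound resembling (3) for Gaussian sketches of the unfoldings. Each of these analyses adds the errors of the separate modes, and each has coefficients larger than 1.

Song, Woodruff and Zhong [16] choose fibers that compete, within a factor $1+\epsilon$, with the best sum of a given number of rank-one tensors. The core entries with at most one large mode form a sum of at most $\sum_iK_i$ rank-one tensors. Their approach, combined with (12), is therefore another route to a constant near $\frac12$. It does not give the threshold of Theorem 2 or the trade-off of Theorem 3.

Fahrbach and Ghadiri [8] showed that the squared error of the truncated HOSVD can be nearly $d$ times the optimal squared error at the same ranks. Their example, like ours in Section 3.5, uses a slightly larger singular value to lead the HOSVD to a poor subspace. Theorem 4 concerns a different ratio, in which the approximation has rank $c$ and the unfolding errors are taken at rank $k$.

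## 5 Conclusion

For fixed $d\ge3$ and a large common rank $k$, approximation by fibers has three scales. On the order of $k/\epsilon$ fibers per mode come within a factor $1+\epsilon$ of the HOSVD bound, as was known. Meeting the bound exactly takes $k^{d/2}+O(k)$ fibers. Improving it by a constant factor takes on the order of $k^{d-1}$ fibers, and the best constant then follows the curve (6) down to $\frac12$.

Two questions remain. Theorems 3 and 4 are limits for equal ranks, and we have not determined the exact constants at fixed ranks. Also, volume sampling uses more access to the tensor than the algorithms of [7], and we do not know whether (6) can be attained with few passes and small memory.
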